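# Reliable Reconstruction of Partial Splits in Arbitrary CFN Phylogenies: Adding Taxa Need Not Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic reconstruction algorithm is *reliable* if, with high probability, it asserts nothing false about the tree. Known reliable algorithms contract short edges or prune deep ones, and both operations discard information that the sequences support. Gronau, Moran and Snir asked for an output format that avoids this loss, and for a fair way to evaluate it.

We give an answer, up to polynomial factors in the sequence length, for the two-state symmetric (CFN) model. Our algorithm is reliable on every tree with $n$ taxa, and returns a linear-size colored forest which displays *partial* splits. From $O(m^{10}\log^4(nm))$ sites it displays, with high probability, every quartet split that some reliable method can certify from $m$ sites. The competing method may have unlimited running time, but it must ignore taxon names, and its conclusion must survive the addition of taxa (up to $n^3$ in all). The same output displays every split of a subset of the taxa that can be certified from $m$ sites of that subset. As a special case, for any fixed $g$ below the Kesten–Stigum bound, $O(\log^4 n+\varepsilon^{-2}\log n)$ sites suffice to recover the edges of weight at least $\varepsilon$ in *every* subphylogeny whose weights are at most $g$, whatever the other taxa are. The running time is within a polylogarithmic factor of a direct computation of the distance matrix.

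## 1 Introduction.

The evolutionary history of a set of taxa is modeled by an edge-weighted tree, which is to be inferred from aligned sequences at its leaves. Sequences of a given length rarely determine the whole tree. One therefore wants an algorithm that reports as much as the data support, and nothing else.

Gronau, Moran and Snir [11] took an important step in this direction. Their algorithm contracts the edges it cannot resolve, returns no false edge, and recovers all edges of weight greater than $\varepsilon$ from $e^{O(depth(T))}\varepsilon^{-2}\log n$ sites. They close by observing that contraction loses information, as does the alternative of breaking the tree into a forest. They ask for a comprehensible structure that combines partial and full splits, and for a fair scale on which to judge it.

Two examples show that the loss can be total. Start with a tree that is easy to reconstruct, and attach one taxon by an extremely long edge. The new sequence is almost independent of the others, so the taxon could belong anywhere, and no nontrivial split of the full taxon set can be asserted. Next, take a caterpillar whose spine has weight 1 and consists of $n-3$ equal edges. With far fewer than $n$ sites, each of these edges is indistinguishable and the reliable contraction is a star. Yet a typical quartet has a middle path of constant weight. In both examples the trouble is caused by having *more* taxa, although more taxa mean more data.

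One could try to remove the offending taxa, but they are not known in advance, and different parts of the tree call for different removals. We show that no choice is necessary. A single run of one algorithm competes with all subsets of the taxa at once.

### 1.1 Background and Related Work.

Erdős et al. [8] showed that the sequence length needed by distance methods is governed by the depth of the tree. When the sequences are too short for the full depth, the algorithms of [5, 16] return a forest. Daskalakis, Mossel and Roch [7] combined forests with the contraction of short edges, obtaining approximately disjoint subtrees. With $k$ sites, these methods reach depth $O(\log k)$.

A second line of work goes deeper by estimating ancestral sequences. Suppose all weights lie in $[f,g]$, where $f>0$ and $g$ is below the Kesten–Stigum bound $g^*=\frac14\ln2$. Then $O(\log n)$ sites suffice for balanced trees [15], and for general trees with discretized weights [6, 18, 19]. The algorithm of Mihaescu, Hill and Rao [14] is the closest to ours in spirit. It builds a forest using ancestral estimates, and stops at edges whose weights fall outside a tolerance interval. None of these results guarantees the recovery of a deep subphylogeny hidden among arbitrary additional taxa. In practice, unstable taxa are handled by reduced consensus and pruning heuristics [1, 21].

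We use several known ideas. Weighted sums of leaf states and their electrical recursion come from Evans et al. [9], and Roch [18] used such sums for tree reconstruction. Their near-optimality (Lemma A.2) is a form of the capacity bounds of Lyons [13] and Pemantle and Peres [17]. Our tree fitting combines shortest paths with a rooted single-linkage construction, as do [3, 4], following [2]. Requiring a method to withstand additional taxa is analogous to the monotone adversaries of [10].

### 1.2 Our Results.

A *partial split* $A|B$ consists of two disjoint sets of at least two taxa each. Its *separation* $sep(A|B)$ is the distance in $T$ between the subtrees spanning $A$ and $B$. It is *true* if its separation is positive, and it is a *quartet split* if $|A|=|B|=2$.

Our output is a *colored forest*. This is a weighted forest carrying the taxa, together with a coloring of the taxa in which each color occurs in only one tree. Given a resolution $\varepsilon$, it *displays* $A|B$ when

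- $A$ is monochromatic and $B$ is monochromatic, and
- their spanning subtrees lie in different trees, or at distance greater than $3\varepsilon/4$.

What can be reconstructed turns out to depend on the following notion. Here $T(S')$ is the subphylogeny induced by $S'$, and states are coded as $\pm1$.

**Definition 1.1 (Cohesive set).** *The* strength *of an edge of $T(S')$ is the largest squared correlation between a nonnegative weighted sum of the states of the taxa of $S'$ on one side of the edge and such a sum on the other side. The set $S'$ is* $M$-cohesive *if every edge of $T(S')$ has strength at least $1/M$.*

**Theorem 1.2.** *There are an absolute constant $C$ and an algorithm with the following property. Let $n\ge4$, $M\ge1$, $0<\varepsilon\le1$, $\ell=\ln(nM)$ and*
$$k\ \ge\ C\,M^8\left(\ell^4+\ell/\varepsilon^2\right).$$
*Given $M$, $\varepsilon$ and $k$ CFN sites from an arbitrary tree with $n$ taxa, the algorithm returns a colored forest of size $O(n)$, using $O(n^2k\ell^3)$ arithmetic operations. With probability at least $1-1/n$:*

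1. *every displayed partial split is true;*
2. *every $A|B$ is displayed for which $sep(A|B)\ge\varepsilon$ and each of $A$, $B$ is contained in some $M$-cohesive set.*

To judge this guarantee, we compare it with other methods. A *method* is any randomized map from alignments, on any set of taxa, to sets of quartet splits. It is *neutral* if renaming the taxa renames its output in distribution.

**Definition 1.3.** *A quartet split $q$ is* $m$-certifiable *in $T$ if some neutral method using $m$ sites satisfies both of the following:*

- *on every tree, it reports each false quartet split with probability at most $1/4$;*
- *on every tree with at most $n^3$ taxa that has $T$ as a subphylogeny, it reports $q$ with probability at least $3/4$.*

*A partial split $A|B$ is* $m$-distinguishable *in $T$ if, for every tree $T'$ on $A\cup B$ in which $A|B$ is false, the laws of $m$ sites on $T(A\cup B)$ and on $T'$ have total variation distance at least $1/2$.*

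In the first notion the method may be tailored to the shape and weights of $T$. The second notion is a necessary condition for any reliable test of $A|B$ from the taxa $A\cup B$, even one that is told the tree and which taxa to keep. It involves neither neutrality nor added taxa.

**Theorem 1.4.** *In the CFN model, suppose a partial split is $m$-distinguishable, or is an $m$-certifiable quartet split. Then its separation is at least $1/(2m)$, and each of its sides is contained in a $100m$-cohesive set.*

Together these give our main result.

**Theorem 1.5.** *For every $m\ge1$ and every CFN tree with $n\ge4$ taxa, $O(m^{10}\ln^4(nm))$ sites suffice for the algorithm to display, with probability at least $1-1/n$, all $m$-certifiable quartet splits, all $m$-distinguishable partial splits, and no false partial split.*

*Moreover, for a true quartet split $q$, let $\kappa$ be the least $M\ge1$ such that $sep(q)\ge1/M$ and each side of $q$ lies in an $M$-cohesive set. Then the least $m$ for which $q$ is $m$-certifiable satisfies*
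$$\kappa/100\ \le\ m\ \le\ O\!\left(\kappa^{10}\ln^4(n\kappa)\right).$$

Since $m$ can be chosen from $k$ and $n$ alone, no prior knowledge of the tree is needed. The two earlier lines of work correspond to two kinds of cohesive sets.

**Corollary 1.6.** *With suitable $M$, and with probability at least $1-1/n$, the algorithm displays no false partial split, and displays every internal edge of weight at least $\varepsilon$ of $T(S')$, simultaneously for:*

1. *all $S'$ with $depth(T(S'))\le D$, from $e^{O(D)}(\log^4n+\varepsilon^{-2}\log n)$ sites;*
2. *all $S'$ for which $T(S')$ has weights at most $g$, from $O_g(\log^4n+\varepsilon^{-2}\log n)$ sites, for any fixed $g<g^*$.*

Part 1 is a forest version of adaptive fast convergence, with an extra additive polylogarithmic term. Part 2 needs neither discretization nor a lower bound on the weights, and assumes nothing about the taxa outside $S'$. The factor $\varepsilon^{-2}$ is unavoidable in general [20]. For fixed $\varepsilon$, the term $\log^4n$ is larger than the $O(\log n)$ obtained in [6] under stronger assumptions.

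The main tool is the *probe*, a pair of weighted sums that look at a hidden point of the tree from two directions. The distance between two probes can be measured correctly even when they use the same taxa. This removes the need to detect or avoid collisions between partially reconstructed subtrees.

Section 2 fixes notation. Section 3 introduces probes, and Section 4 fits a forest to their distances. Section 5 assembles the algorithm and proves Theorem 1.2 and Corollary 1.6. Section 6 proves Theorems 1.4 and 1.5. Two probabilistic estimates are deferred to the appendix.

## 2 Definitions and Notations.

**Trees:** A phylogenetic tree $T$ has leaf set $S$, positive finite edge weights, and internal degrees at least three. We regard it as a metric space with metric $d$, whose points include the interior points of edges. The path between $x$ and $y$ is $[x,y]$. The *directions* at a point $z$ are the components of $T\setminus\{z\}$. We identify $T(S')$ with the subtree spanning $S'$, suppressing vertices of degree two. As in [11], $depth(T)$ is the maximum, over vertices $v$ and directions at $v$, of the distance from $v$ to the nearest taxon in that direction.

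We use two elementary facts about trees.

- **(T1)** For any points $z_0,\dots,z_N$, the paths $[z_i,z_{i+1}]$ cover $[z_0,z_N]$.
- **(T2)** The projection of $x$ on $[x_0,y_0]$ is at distance $\frac12\big(d(x_0,x)+d(x_0,y_0)-d(x,y_0)\big)$ from $x_0$.

The subtree spanning $A$ is the union of the paths between pairs of its taxa. Hence $A|B$ is true, or displayed, exactly when all its quartet splits $aa'|bb'$ are.

Following [16], estimates $\hat d$ are *$(\delta,\Lambda)$-accurate* if $|\hat d-d|\le\delta$ for every pair with $\min\{d,\hat d\}\le\Lambda$.

**The model:** Sites are independent. At each site, every point $z$ has a uniform state $\sigma_z\in\{\pm1\}$, and the state flips along a path of weight $w$ with probability $(1-e^{-2w})/2$, independently over disjoint paths. Thus
$$\mathbb E[\sigma_x\sigma_y]=\theta(x,y):=e^{-2d(x,y)}.$$

**Statistics:** A *statistic* is a nonzero sum $U=\sum_{x\in S}a_x\sigma_x$ with all $a_x\ge0$. Its *support* is the set of taxa with $a_x>0$. Put
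$$\|U\|^2=\mathbb E U^2,\qquad \varphi_U(z)=\mathbb E[U\sigma_z]=\sum_xa_x\theta(x,z).$$
By the triangle inequality, for all statistics $U,V$ and points $z,z'$,
$$\mathbb E[UV]\ \ge\ \varphi_U(z)\,\theta(z,z')\,\varphi_V(z'). \tag{1}$$
Equality holds if every path from the support of $U$ to that of $V$ passes through $z$ and then $z'$.

Let $\rho(z,A)\le1$ be the maximum of $\varphi_U(z)^2/\|U\|^2$ over statistics supported in $A$. It equals 1 if a taxon of $A$ is at $z$.

**Lemma 2.1.**

1. *If $y\in[x,z]$ for all $x\in A$, then $\rho(z,A)=\theta(y,z)^2\rho(y,A)$.*
2. *If $A_1,A_2$ occupy no common direction at $z$, and $\rho_i=\rho(z,A_i)$ satisfy $\rho_1\rho_2<1$, then*
$$\rho(z,A_1\cup A_2)=\frac{\rho_1+\rho_2-2\rho_1\rho_2}{1-\rho_1\rho_2}.$$

*Proof.* Part 1 holds because $\varphi_U(z)=\theta(y,z)\varphi_U(y)$.

For part 2, normalize $\varphi_U(z)=1$. Then $\mathbb E[U\mid\sigma_z]=\sigma_z$ and $\|U\|^2=1+\|U-\sigma_z\|^2$. Write $U=sU_1+(1-s)U_2$, where $s\in[0,1]$ and $U_i$ is normalized and supported in $A_i$. The errors $U_i-\sigma_z$ are independent and centered given $\sigma_z$. With $r_i=1/\rho_i-1$, the least value of $\|U-\sigma_z\|^2$ is therefore
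$$\min_s\ \big(s^2r_1+(1-s)^2r_2\big)=\frac{r_1r_2}{r_1+r_2}.$$
This gives the formula. □

On a known tree, this recursion yields an optimal statistic in $O(n)$ time.

By the equality case of (1), an edge $(u,v)$ of $T(S')$ with sides $X,Y$ has strength $\rho(u,X)\,\theta(u,v)^2\rho(v,Y)$. This implies the following.

**Observation 2.2.** *If $S'$ is $M$-cohesive, every edge of $T(S')$ has weight at most $\frac14\ln M$. For every point $z$ of $T(S')$, the taxa $A\subseteq S'$ in any one direction of $T(S')$ at $z$ satisfy $\rho(z,A)\ge1/M$.*

**Parameters:** Throughout Sections 3–5,
$$\lambda=\tfrac14\ln M,\quad L=\tfrac14\ln(4nM)+10,\quad R=3\lambda+18,\quad \Lambda=2R+4,\quad \gamma=\tfrac1{100}.$$
Note that $L=\Theta(\ell)$, and that $e^{2\Lambda}=e^{80}M^3$. No attempt is made to optimize constants.

## 3 Probes.

The algorithm alternates between two tasks. It uses the current forest to place probes inside the tree, and it uses the distances between the probes to build a new forest. This section treats the first task.

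### 3.1 Measuring the distance between probes.

**Definition 3.1 (Probe).** *A* probe located at $z$ *is a pair of statistics $(U,V)$ such that the support of $U$ lies in one direction at $z$, the support of $V$ lies in another, and $\varphi_U(z)=\varphi_V(z)$. A taxon $x$ also counts as a probe, namely $(\sigma_x,\sigma_x)$, located at $x$. A probe is* good *if $\mathbb E[UV]\in[0.9,1.1]$ and $\|U\|^2,\|V\|^2\le e^{27}M$.*

The location is unique, since $\varphi_U/\varphi_V$ is strictly monotone along the path of points that separate the two supports. Also $\mathbb E[UV]=\varphi_U(z)^2$. The distance between two probes means the distance between their locations.

**Lemma 3.2.** *For any probes $(U,V)$ at $z$ and $(U',V')$ at $z'$,*
$$\theta(z,z')=\frac{\min\{\mathbb E[WW']:\ W\in\{U,V\},\ W'\in\{U',V'\}\}}{\sqrt{\mathbb E[UV]\,\mathbb E[U'V']}}. \tag{2}$$

*Proof.* The denominator is $\varphi_U(z)\varphi_{U'}(z')$, so by (1) each of the four ratios is at least $\theta(z,z')$.

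If $z\neq z'$, choose $W$ whose support avoids the direction of $z'$ at $z$, and $W'$ whose support avoids the direction of $z$ at $z'$. Then (1) holds with equality. If $z=z'$, either both probes are the same taxon, or one of $U',V'$ is supported in a direction other than that of $U$. Again equality holds. □

No relation between the supports of the two probes was needed.

**Lemma 3.3.** *Let $P$ be a fixed set of $O(n\ell)$ good probes, and let $\delta\le1/100$. From $O(M^8\ell/\delta^2)$ sites one can compute distance estimates on $P$ that are $(\delta,\Lambda)$-accurate with probability at least $1-n^{-2}$.*

*Proof.* Put $\Delta=\delta e^{-2\Lambda}/3$. Apply Lemma A.1 with $\xi=\Delta/(e^{27}M)=\Theta(\delta/M^4)$ and $O(\ell)$ groups. By a union bound, with the stated probability, all expectations in (2) are estimated within $\Delta$ for all pairs of probes.

The numerator of (2) then has error at most $\Delta$. The denominator is at least $0.9$ and has relative error at most $\Delta/0.9$. So the resulting estimate satisfies $|\hat\theta-\theta|\le3\Delta=\delta e^{-2\Lambda}$.

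Let $\hat d=\max\{0,-\frac12\ln\hat\theta\}$, with $\hat d=\infty$ if $\hat\theta\le0$, and let $\hat d(p,p)=0$. If $\min\{d,\hat d\}\le\Lambda$, the larger of $\theta,\hat\theta$ is at least $e^{-2\Lambda}$. Their ratio is then between $1-\delta$ and $1/(1-\delta)$, which gives $|\hat d-d|\le\delta$. □

### 3.2 Constructing probes from a forest.

Let $F$ be a weighted forest carrying the taxa. Its vertices are the positions of taxa and the branch points, and all its leaves carry taxa. We call $F$ *faithful* if its distances $d_F$ are $(\gamma,2L)$-accurate on the pairs of taxa that lie in a common tree. A subscript $F$ indicates a quantity computed in the CFN model on $F$.

**Procedure** *Build_Probes($F$)*:

1. Root each tree of $F$ at a taxon. On each edge, mark the points at distance $0,1,\dots,\lfloor L\rfloor$ above its lower endpoint, as far as the edge allows.
2. A *gate* is an upward path $[y,y']$ of length 2 that starts at a mark $y$. Let $c$ be its midpoint. Its *sides* are
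$$A=\{x\in S: y\in[x,c],\ d_F(x,c)\le L\},\qquad B=\{x\in S: y'\in[x,c],\ d_F(x,c)\le L\}.$$
3. *Accept* the gate if both sides are nonempty and $\rho_F(c,A),\rho_F(c,B)\ge e^{-26}/M$. In that case compute statistics $U$ on $A$ and $V$ on $B$ that attain these values, normalized by $\varphi_{U,F}(c)=\varphi_{V,F}(c)=1$.
4. Return the taxa and the pairs $(U,V)$ of all accepted gates.

There are $O(nL)$ gates. The next lemma shows that the procedure is sound on any tree.

**Lemma 3.4.** *If $F$ is faithful, every accepted gate yields a good probe. For any taxa $x_0,y_0$ on opposite sides of the gate, the probe is located on $[x_0,y_0]$, at a distance from $x_0$ within $2\gamma$ of $d_F(x_0,c)$.*

*Proof.* By symmetry take $x_0\in A$ and $y_0\in B$. Put $t=d_F(x_0,c)$, and let $z_s$ be the point of $[x_0,y_0]\subseteq T$ at distance $s$ from $x_0$. All distances within $A\cup B$ agree in $F$ and $T$ up to $\gamma$.

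In $F$, the taxa of $A$ project on the path from $x_0$ to $y_0$ at positions at most $t-1$, and those of $B$ at positions at least $t+1$. By (T2), the positions in $T$ differ from these by at most $1.5\gamma$. So for $|s-t|\le\frac12$, the sets $A$ and $B$ lie in two different directions at $z_s$.

For $x\in A$ and $y\in B$ we have
$$d(x,z_t)=d(x,y_0)-d(x_0,y_0)+t,\qquad d(y,z_t)=d(y,x_0)-t. \tag{3}$$
The same identities hold in $F$ with $c$ in place of $z_t$. Hence these distances agree with their counterparts in $F$ up to $2\gamma$, and $\varphi_U(z_t),\varphi_V(z_t)\in[e^{-4\gamma},e^{4\gamma}]$.

For $|s-t|\le\frac12$,
$$\varphi_U(z_s)=e^{-2(s-t)}\varphi_U(z_t),\qquad \varphi_V(z_s)=e^{2(s-t)}\varphi_V(z_t).$$
These are equal for some $s$ with $|s-t|\le2\gamma$. So $(U,V)$ is a probe located at $z_s$, and $\mathbb E[UV]\in[e^{-8\gamma},e^{8\gamma}]$.

Finally, the coefficients are nonnegative, so $\|U\|^2\le e^{2\gamma}\|U\|_F^2\le e^{27}M$. The same holds for $V$. □

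We now show that probes appear wherever a cohesive set needs them. Root $T(S')$ at an interior point of an edge, and count the root as a vertex. Every non-leaf vertex then has at least two children. The *clade* of a vertex is the set of taxa of $S'$ below it.

**Lemma 3.5.** *Let $F$ be faithful and let $S'$ be $M$-cohesive. If the clade of a vertex $v$ of $T(S')$ lies in one tree of $F$, then Build_Probes($F$) returns a probe within distance 8 of $v$.*

*Proof.* If a taxon is within distance 8 of $v$, it is the required probe. Otherwise, let $z$ be a point of $T(S')$ at distance 8 below $v$. Let $A_1$ be the taxa of $S'$ in one downward direction at $z$. Let $B_1$ be those in a downward direction at $v$ that does not contain $z$. By Observation 2.2, $\rho(z,A_1),\rho(v,B_1)\ge1/M$.

*Discarding distant taxa.* Let $A_0\subseteq A_1$ and $B_0\subseteq B_1$ consist of the taxa within $L-10$ of $z$ and of $v$, respectively. Take an optimal statistic $U=\sum a_x\sigma_x$ for $\rho(z,A_1)$ with $\|U\|=1$. Then $\sum a_x^2\le1$, so $\sum a_x\le\sqrt n$. Deleting the terms outside $A_0$ does not increase the norm. It lowers $\varphi_U(z)$ by at most
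$$\sqrt n\,e^{-2(L-10)}=\tfrac12M^{-1/2}.$$
Thus $\rho(z,A_0)\ge1/(4M)$, and likewise $\rho(v,B_0)\ge1/(4M)$.

*Finding a gate.* Choose $x_0\in A_0$ and $y_0\in B_0$, and put $t_0=d(x_0,z)$. All distances within $A_0\cup B_0$ are at most $2L$, so they agree in $F$ and $T$ up to $\gamma$. By (T2), on the path of $F$ from $x_0$ to $y_0$, the set $A_0$ projects before position $t_0+1$ and $B_0$ projects after position $t_0+7$.

The subpath between these positions has length 6, so it contains an upward path of length 3. All its points are within $L$ of both $x_0$ and $y_0$, so the lowest unit of this upward path contains a mark. The gate starting at that mark lies in the subpath, and its midpoint $c$ is at a position $t\in[t_0+2,t_0+6]$.

*Acceptance.* Let $z_t$ be the point of $T$ at position $t$ on $[x_0,y_0]$. By (3), $|d_F(x,c)-d(x,z_t)|\le2\gamma$ for all $x\in A_0\cup B_0$. In particular $d_F(x,c)\le L$, so $A_0$ and $B_0$ are contained in opposite sides of the gate.

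By Lemma 2.1(1), $\rho(z_t,A_0)$ and $\rho(z_t,B_0)$ are at least $e^{-24}/(4M)$. Passing from $T$ to $F$ changes $\varphi^2$ by a factor of at most $e^{8\gamma}$, and squared norms by a factor of at most $e^{2\gamma}$. Both sides therefore have
$$\rho_F\ge e^{-24.1}/(4M)\ge e^{-26}/M,$$
and the gate is accepted. By Lemma 3.4 its probe is located on $[z,v]$. □

## 4 Fitting a Forest to Local Distances.

In this section $P\supseteq S$ is a set of probes, $\hat d$ is $(\delta,\Lambda)$-accurate on $P$, and $\delta\le1/100$. We need a forest whose error on a path depends on the length of the path, but not on the number of its edges. To obtain one, we first fill the gaps between nearby probes with virtual points.

**Procedure** *Fit_Forest($P,\hat d,\delta$)*:

1. *Link* $p,q\in P$ if $\hat d(p,q)\le R$. Choose a spanning tree in each component of the link graph, and perform steps 2–5 separately for each component.
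2. Create a *station* $(p,q,t)$ for each link $pq$ of the spanning tree and each $t\in\{0,\delta,2\delta,\dots\}$ with $t\le\hat d(p,q)$. Its *ends* are $p$ and $q$, with *offsets* $t$ and $\hat d(p,q)-t$. Each probe $p$ is also a station $(p,p,0)$.
3. For stations $u,v$, let $\tilde d(u,v)$ be the positive part of
$$\max\big\{\hat d(e,e')-\text{offset}_u(e)-\text{offset}_v(e')\big\},$$
where $e$ ranges over the ends of $u$ and $e'$ over the ends of $v$.
4. Let $G$ join the stations with $\tilde d\le1$ by edges of length $\tilde d+3\delta$. Fix a station $r$, and let $h(u)=d_G(r,u)$.
5. A *fine walk* is a sequence of stations in which consecutive ones have $\tilde d\le6\delta$. Let $\beta(u,v)$ be the maximum, over fine walks from $u$ to $v$, of the least value of $h$ on the walk. Build the rooted tree in which $u$ has depth $h(u)$ and the root paths of $u$ and $v$ diverge at depth $\beta(u,v)$.
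6. Keep only the subtrees spanning taxa. Color the taxa by the components of the graph on $P$ whose edges are the pairs with $\hat d\le R-1$.

The tree in step 5 exists because $0\le\beta(u,v)\le\beta(u,u)=h(u)$ and $\beta(u,v)\ge\min\{\beta(u,y),\beta(y,v)\}$. It is obtained from a maximum spanning tree, and its metric is
$$d_F(u,v)=h(u)+h(v)-2\beta(u,v).$$

For the analysis, fix a component and let $K\subseteq T$ be the subtree spanning its probes. Identify the station $(p,q,t)$ with the point of $[p,q]$ at distance $\min\{t,d(p,q)\}$ from $p$.

**Lemma 4.1.** *Every point of $K$ is within $\delta$ of a station, and $\tilde d$ is $(3\delta,3)$-accurate.*

*Proof.* By (T1), the paths corresponding to the links of the spanning tree cover $K$. On each of them, consecutive stations are at most $2\delta$ apart.

Each offset is within $\delta$ of the true distance from the station to that end. With true distances and offsets, the maximum in step 3 equals $d(u,v)$. Indeed, each term is at most $d(u,v)$, and equality holds for ends $e,e'$ such that $[e,e']$ passes through $u$ and then $v$.

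If $d(u,v)\le3$, all four true distances between ends are at most $2(R+\delta)+3\le\Lambda$. If $\tilde d(u,v)\le3$, all four estimates are at most $2R+3\le\Lambda$. In either case each term has error at most $3\delta$. □

For each $z\in K$, fix a station $\bar z$ within $\delta$ of it. A *track* from a station $u$ to a station $v$ is obtained by choosing points $z_0=u,\dots,z_N=v$ in order along $[u,v]$, at most $\delta$ apart, and setting $y_0=u$, $y_N=v$ and $y_i=\bar z_i$ otherwise. Consecutive stations of a track are within $3\delta$, so a track is a fine walk.

**Lemma 4.2.** *For all stations $u,v$ of a component,*
$$d(u,v)-82\delta\ \le\ d_F(u,v)\ \le\ (1+16\delta)\,d(u,v)+72\delta .$$

*Proof.* We first compare $d_G$ with $d$, then $h$ with true depth, and then locate $\beta$.

Every edge of $G$ is at least as long as the true distance between its endpoints. Conversely, cut $[u,v]$ into at most $2d(u,v)+1$ pieces of length at most $\frac12$, and replace each cut point $z$ by $\bar z$. Each piece becomes an edge of $G$ that is longer by at most $8\delta$. Hence
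$$d\ \le\ d_G\ \le\ (1+16\delta)\,d+8\delta. \tag{4}$$

Next we claim that for every station $u$ and every point $w\in[r,u]$,
$$-26\delta\ \le\ h(u)-h(\bar w)-d(w,u)\ \le\ 16\delta\,d(w,u)+10\delta. \tag{5}$$
The upper bound follows from $h(u)\le h(\bar w)+d_G(\bar w,u)$ and (4). For the lower bound, (T1) shows that a shortest path in $G$ from $r$ to $u$ has a step $y\to y'$ with $w\in[y,y']$. (If $u=r$, take $y=y'=r$.) Then
$$h(u)\ge h(y)+d(y,y')+d(y',u)\ge h(y)+d(y,w)+d(w,u).$$
Since $d(y,w)\le1+3\delta$, (4) also gives $h(\bar w)\le h(y)+d(y,w)+26\delta$. This proves (5).

Now let $w$ be the projection of $r$ on $[u,v]$. Steps of a fine walk have true length at most $9\delta$. By (T1), every fine walk from $u$ to $v$ therefore visits a station within $4.5\delta$ of $w$. By (4), this gives $\beta(u,v)\le h(\bar w)+15\delta$.

For a lower bound on $\beta$, consider a track from $u$ to $v$. Each of its points $z_i$ satisfies $w\in[r,z_i]$. If $w\in[r,y_i]$, then (5) gives $h(y_i)\ge h(\bar w)-26\delta$. Otherwise $w\in[y_i,z_i]$, so $d(y_i,\bar w)\le2\delta$, and (4) gives the same bound. Thus
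$$-26\delta\ \le\ \beta(u,v)-h(\bar w)\ \le\ 15\delta. \tag{6}$$

Apply (5) to $u$ and to $v$, subtract twice (6), and use $d(u,v)=d(w,u)+d(w,v)$. □

This error bound grows with the distance. The error in the separation of a quartet stays small even when its taxa are far apart, as we show next. Let $sep_F$ denote separation in the fitted tree.

**Lemma 4.3.** *Let $q=aa'|bb'$ consist of taxa of one component. Then $sep(q)\le sep_F(q)+160\delta$. If $sep(q)=0$, then $sep_F(q)\le600\delta$.*

*Proof.* We work in the tree of step 5, which contains all stations. Take a track $y_0,\dots,y_N$ from $a$ to $a'$, and let $\Pi$ be the path from $a$ to $a'$ in $F$. By Lemma 4.2, consecutive stations of the track are within $76\delta$ in $F$. By (T1), every point of $\Pi$ is within $38\delta$ of a station of the track.

Apply this also to $b,b'$, and take closest points of the two paths in $F$. We obtain one station on each track, at $F$-distance at most $sep_F(q)+76\delta$. Their true distance exceeds this by at most $82\delta$, and each is within $\delta$ of its true path. This proves the first claim.

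For the second claim, we show that every $y_j$ is within $300\delta$ of $\Pi$. Let $o$ be the projection of $y_j$ on $\Pi$. It lies on the paths of $F$ from $a$ to $y_j$ and from $y_j$ to $a'$. So there are $i\le j\le i'$ with $y_i$ and $y_{i'}$ within $38\delta$ of $o$.

Lemma 4.2 gives $d(y_i,y_{i'})\le158\delta$. The point $z_j$ lies between $z_i$ and $z_{i'}$, so $d(y_i,y_j)\le162\delta$. Lemma 4.2 now gives $d_F(y_i,y_j)\le260\delta$, and hence $d_F(y_j,o)\le300\delta$.

If $[a,a']$ and $[b,b']$ share a point $z$, choose both tracks through $z$. Then $\bar z$ is within $300\delta$ of both paths in $F$. □

Two different components may touch in $T$. The colors ensure that this causes no false assertion.

**Lemma 4.4.** *Suppose $a,a'$ share a color, $b,b'$ share a color, and the two pairs lie in different trees of the output. Then $aa'|bb'$ is true.*

*Proof.* Suppose $[a,a']$ and $[b,b']$ share a point $z$. By (T1), each of the two components contains a pair of probes with $\hat d\le R-1$ whose path contains $z$. So each component contains a probe within $(R-1+\delta)/2$ of $z$. These two probes have $\hat d\le R-1+2\delta\le R$. They are therefore linked, a contradiction. □

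## 5 The Algorithm and Its Guarantees.

**Procedure** *Reconstruct($M,\varepsilon$)*:

- Let $F_0$ consist of $n$ isolated taxa, and let $J=\lceil\log_2n\rceil$.
- For $j=1,\dots,J$ do:
  1. Set $\delta_j=1/(5000L)$ if $j<J$, and $\delta_J=\varepsilon/1000$.
  2. $P_j\leftarrow$ *Build_Probes*$(F_{j-1})$.
  3. Estimate the distances $\hat d$ on $P_j$ by Lemma 3.3 with $\delta=\delta_j$, using a block of sites not used before.
  4. $F_j\leftarrow$ *Fit_Forest*$(P_j,\hat d,\delta_j)$.
- Return $F_J$ with its colors.

If some step is undefined, which can happen only after an estimation failure, the algorithm returns $F_0$ with $n$ distinct colors.

A round *succeeds* if its probes are good and its estimates are $(\delta_j,\Lambda)$-accurate.

**Lemma 5.1.** *With probability at least $1-1/n$, all rounds succeed and $F_0,\dots,F_{J-1}$ are faithful.*

*Proof.* The forest $F_0$ is faithful. Suppose $F_{j-1}$ is faithful. By Lemma 3.4, $P_j$ consists of good probes. It depends only on earlier blocks, so by Lemma 3.3 round $j$ succeeds with conditional probability at least $1-n^{-2}$.

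Suppose it does, and that $j<J$. Consider two taxa in one tree of $F_j$ with $\min\{d,d_F\}\le2L$. By Lemma 4.2, $d\le2L+1$ and
$$|d_F-d|\le(32L+88)\,\delta_j\le\gamma.$$
So $F_j$ is faithful. A union bound over the rounds completes the proof. □

Errors do not compound from round to round. The old forest only has to be accurate enough to produce probes, and all distances are then measured afresh.

**Lemma 5.2.** *Assume the event of Lemma 5.1. For every $M$-cohesive set $S'$, each clade of $T(S')$ with at most $2^j$ taxa is monochromatic in $F_j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Consider a clade with at most $2^j$ taxa, and a non-leaf vertex $v$ of its subtree. Some child $v'$ of $v$ has a clade with at most $2^{j-1}$ taxa. By induction that clade lies in one tree of $F_{j-1}$.

By Lemma 3.5, $P_j$ contains a probe within 8 of $v'$. By Observation 2.2, this probe is within $\lambda+8$ of $v$. Assign it to $v$, and assign each leaf to itself.

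Probes assigned to adjacent vertices are within $3\lambda+16$ of each other, so their estimated distance is at most $R-1$. All taxa of the clade thus receive the same color. □

*Proof of Theorem 1.2.* Assume the event of Lemma 5.1. It suffices to consider quartet splits $q=aa'|bb'$.

*Reliability.* Let $q$ be displayed. If its two pairs lie in different trees, then $q$ is true by Lemma 4.4. Otherwise $sep_F(q)>750\delta_J$, and $q$ is true by Lemma 4.3.

*Completeness.* By Lemma 5.2, every $M$-cohesive set is monochromatic in $F_J$. Suppose each side of $q$ lies in such a set, and $sep(q)\ge\varepsilon$. If the two pairs lie in different trees, then $q$ is displayed. Otherwise Lemma 4.3 gives $sep_F(q)\ge840\delta_J>3\varepsilon/4$, and again $q$ is displayed.

*Sequence length.* Round $j$ uses $k_j=\Theta(M^8\ell/\delta_j^2)$ sites. The total is $O(M^8(\ell^4+\ell/\varepsilon^2))$.

*Complexity.* A round has $O(n\ell)$ gates. Computing their statistics and all the covariances takes $O(n^2\ell^2k_j)$ operations. There are $O(n\ell^2/\delta_j)$ stations, and shortest paths and maximum spanning trees take time quadratic in this number, which is $O(n^2\ell^3k_j)$. Summing over the rounds gives $O(n^2k\ell^3)$. After step 6 of *Fit_Forest* and the suppression of unlabeled vertices of degree two, the forest has size $O(n)$. □

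*Proof of Corollary 1.6.* If $depth(T(S'))\le D$, every edge of $T(S')$ lies on a path of weight at most $2D$ between two taxa of $S'$. Those two taxa alone show that its strength is at least $e^{-8D}$. Take $M=e^{8D}$.

Now suppose all weights of $T(S')$ are at most $g<g^*$. Put $\tau=e^{-4g}>\frac12$ and $\rho_0=(2\tau-1)/\tau$. We claim that $\rho(u,X)\ge\rho_0$ whenever $X$ is the side of an edge containing its endpoint $u$.

This is clear if $u$ is a leaf. Otherwise, by induction and Lemma 2.1(1), at least two directions at $u$ each contribute at least $\tau\rho_0=2\tau-1$. The formula in Lemma 2.1(2) is increasing in $\rho_1$ and $\rho_2$, so
$$\rho(u,X)\ge\frac{2(2\tau-1)}{1+(2\tau-1)}=\rho_0 .$$
Every edge thus has strength at least $\tau\rho_0^2\ge(2\tau-1)^2$. Take $M=(2\tau-1)^{-2}$. □

## 6 Which Splits Can Be Certified.

To prove Theorem 1.4, we modify the tree so that the split becomes false while the data hardly change. We allow edges of infinite weight, across which the sequences are independent. This is harmless, because all probabilities in Definition 1.3 are continuous as weights tend to infinity with the topology fixed.

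Call an edge of a subphylogeny *weak* if its strength is less than $1/(100m)$. Cutting one weak edge has a small effect. We may need to cut nearly $n$ of them, so we also show that the effect of a cut can be reduced by adding decoys.

**Lemma 6.1.** *Let a weak edge of $T(S')$ have sides $X,Y$. Consider $m$ sites on $S'$, together with $N-1$ independent copies of the alignment on $X$, and shuffle the $N$ alignments of type $X$ uniformly. The result is within total variation distance $0.11/\sqrt N$ of the law in which all $N+1$ alignments are independent. This includes the case $N=1$.*

*Proof.* Let $Q$ be the independent law. Let $\mathcal L_i$ be the density, relative to $Q$, of the law in which the $i$-th alignment is the one generated jointly with $Y$. By Lemma A.2 and the independence of sites,
$$\mathbb E_Q(\mathcal L_i-1)^2\le\Big(1+\frac{4}{100m}\Big)^m-1<0.041 .$$
Under $Q$, given the alignment on $Y$, the variables $\mathcal L_i-1$ are independent and centered. The shuffled law has density $\frac1N\sum_i\mathcal L_i$. By the Cauchy–Schwarz inequality, its distance from $Q$ is at most $\frac12\sqrt{0.041/N}$. □

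*Proof of Theorem 1.4.* In both cases the split is true, since otherwise the tree would violate Definition 1.3 when compared with itself.

*Separation.* Contract the path joining the two spanning subtrees, working in $T$ for a certifiable split and in $T(A\cup B)$ for a distinguishable one. The split becomes false. The two models can be coupled to agree unless a flip occurs on that path, which has probability at most $m\cdot sep$. The total variation distance must be at least $1/2$, so $sep\ge1/(2m)$.

*Certifiable quartet splits.* Let $q=aa'|bb'$ be $m$-certifiable. Suppose that $\{a,a'\}$ lies in no $100m$-cohesive set.

Put $S_0=S$. As long as $S_i$ contains both $a$ and $a'$, the tree $T(S_i)$ has a weak edge. Let $S_{i+1}$ be the side of that edge containing $a$, and let $Z_i$ be the other side. The process stops after $t\le n$ steps, with $a'\in Z_{t-1}$. Call $Z_i$ *marked* if it contains $a'$, $b$ or $b'$. At most three sets are marked.

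For each unmarked $Z_i$, add $n^2-1$ copies of $T(Z_i)$ on new taxa, attached by infinite edges. The resulting tree has at most $n^3$ taxa and has $T$ as a subphylogeny. The method therefore reports $q$ on it with probability at least $3/4$.

Let $H_i$ be the law in which $Z_0,\dots,Z_{i-1}$, $S_i$ and all the copies are mutually independent, each with its own marginal law. Thus $H_0$ is the law of the tree just built. We compare the probabilities of reporting $q$ under $H_i$ and $H_{i+1}$.

- If $Z_i$ is marked, they differ by at most $0.11$, by Lemma 6.1 with $N=1$.
- If $Z_i$ is unmarked, shuffling it with its copies is a renaming that fixes the four taxa of $q$. By neutrality, the shuffle does not change the probability of reporting $q$. By Lemma 6.1 with $N=n^2$, the probabilities differ by at most $0.11/n$.

So under $H_t$ the method reports $q$ with probability at least $3/4-0.44>1/4$.

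However, $H_t$ is the law of a tree in which $q$ is false. Let $Y=T(Z_{t-1})$, which contains $a'$. Join all the other pieces by infinite edges into a tree $X$, which contains $a$. If $b$ and $b'$ lie in the same one of $X,Y$, attach the other one by an infinite edge to the pendant edge of $b$. Otherwise, join $X$ and $Y$ by an infinite edge anywhere. In either case $ab|a'b'$ or $ab'|a'b$ is true, so $q$ is false. This contradicts the reliability of the method. The pair $\{b,b'\}$ is symmetric.

*Distinguishable partial splits.* Let $A|B$ be $m$-distinguishable, and let $e$ be the corresponding edge of $T(A\cup B)$. If this tree has no weak edge, then $A\cup B$ is the required cohesive set.

Suppose an edge other than $e$ is weak. It cuts off a nonempty proper subset $Z$ of one side, say $Z\subsetneq A$. Detach $Z$, and attach it by an infinite edge to the pendant edge of a taxon of $B$. This makes $A|B$ false and changes the law by at most $0.11$, a contradiction.

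It remains to consider the case that $e$ is weak. We claim that $A$ and $B$ are then both $100m$-cohesive. If, say, $T(A)$ has a weak edge, cut both $e$ and that edge. Attach the two parts of $A$ by infinite edges to $T(B)$, next to two different taxa. This makes $A|B$ false and changes the law by at most $0.22$, again a contradiction. □

*Proof of Theorem 1.5.* For the first assertion, combine Theorem 1.4 with Theorem 1.2 for $M=100m$ and $\varepsilon=1/(2m)$. Theorem 1.4 also gives $\kappa\le100m$ whenever $q$ is $m$-certifiable.

For the upper bound, consider the following method. On inputs with between 4 and $n^3$ taxa, it renames the taxa at random, runs *Reconstruct*$(\kappa,1/\kappa)$, and reports the displayed quartet splits under their original names. On other inputs it reports nothing. This method is neutral. Cohesion and separation do not change when taxa are added, so by Theorem 1.2 it certifies $q$ from $O(\kappa^{10}\ln^4(n\kappa))$ sites. □

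## 7 Conclusion and Discussion.

In the CFN model, a linear-size colored forest can hold all robustly certifiable quartet splits at once, at a polynomial cost in sequence length. The obstacles to certification have a simple description. A quartet split is out of reach only if its middle path is short, or if the two taxa on one of its sides belong to no common cohesive set. This also suggests a scale of the kind requested in [11]: evaluate an output by the largest $m$ for which it displays all $m$-certifiable quartet splits.

Theorem 1.2 extends to any irreducible reversible substitution model with a known rate matrix. Choose an eigenvector $s$ with a nonzero eigenvalue, normalized to unit stationary variance, and scale the weights so that this eigenvalue is $-2$. Let $\sigma_z$ be the value of $s$ at the state of $z$. The covariances are again $\theta(x,y)$, and the sites enter the algorithm only through Lemma A.1. The proof of that lemma holds with the number of sites multiplied by $\mathbb E s^4$. We do not claim Theorems 1.4 and 1.5 beyond the CFN model.

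Several questions remain. The exponent 10 and our constants are surely far from optimal, and the algorithm is not practical as stated. The use of a fresh block in each round contributes to the $\log^4n$ term, and it would be interesting to reduce that term to $\log n$. Finally, Theorem 1.5 makes no comparison with methods that both rely on taxa outside the reported split and can be defeated by adding taxa. Such a method might, for instance, pool a huge number of sequences that are individually uninformative. We do not know how much more it can certify.

## Appendix

## A Two Estimates for the CFN Model.

The first estimate shows that covariances of statistics can be measured with an error that does not depend on the sizes of their supports.

**Lemma A.1.** *Let $W,W'$ be fixed statistics and let $0<\xi\le1$. Average $WW'$ over each of $r$ disjoint groups of $\lceil24/\xi^2\rceil$ sites. With probability at least $1-e^{-r/4}$, the median of the averages is within $\xi\|W\|\|W'\|$ of $\mathbb E[WW']$.*

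*Proof.* Any four taxa, not necessarily distinct, can be paired as $\{x,x'\},\{y,y'\}$ so that the two paths share at most one point. Let $u\in[x,x']$ and $v\in[y,y']$ be their closest points. Conditioning on the states at $u$ and $v$ gives
$$\mathbb E[\sigma_x\sigma_{x'}\sigma_y\sigma_{y'}]=\theta(x,x')\,\theta(y,y')\,\mathbb E[\sigma_u^2\sigma_v^2]=\theta(x,x')\,\theta(y,y').$$
This is at most the sum of the corresponding products over all three pairings. The coefficients of $W$ are nonnegative, so $\mathbb EW^4\le3\|W\|^4$.

By the Cauchy–Schwarz inequality, $\mathrm{Var}(WW')\le3\|W\|^2\|W'\|^2$. By Chebyshev's inequality, each average misses the stated interval with probability at most $1/8$. By Hoeffding's inequality [12], at least half of them miss it with probability at most $e^{-2r(3/8)^2}\le e^{-r/4}$. □

The second estimate shows that the strength of an edge controls all dependence across it, including nonlinear dependence.

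**Lemma A.2.** *Let an edge of $T(S')$ have sides $X,Y$ and strength $s$. At a single site, the density $\mathcal L$ of the joint law of the states on $X$ and $Y$, relative to the product $Q$ of their marginals, satisfies $\mathbb E_Q(\mathcal L-1)^2\le4s$.*

*Proof.* For a point $z$ and a set of taxa $A$, put
$$\mu_A=\mathbb E[\sigma_z\mid\sigma_A],\qquad I(z,A)=\mathbb E\mu_A^2 .$$
The law of $\mu_A$ is symmetric about zero. By Bayes' rule, conditioning on $\sigma_z$ multiplies the law of $\sigma_A$ by $1+\sigma_z\mu_A$.

Suppose $A_1,A_2$ are conditionally independent given $\sigma_z$, and write $\mu_i=\mu_{A_i}$. Their joint law has density $1+\mu_1\mu_2$ relative to the product of the marginals, and
$$\mu_{A_1\cup A_2}=\frac{\mu_1+\mu_2}{1+\mu_1\mu_2}.$$
Write $I_i=I(z,A_i)$, and let $\mathbb E_\otimes$ denote expectation under the product law. Using $1/(1+t)\ge1-t$ and the symmetry of $\mu_i$,
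$$\begin{aligned}1-I(z,A_1\cup A_2)&=\mathbb E_\otimes\frac{(1-\mu_1^2)(1-\mu_2^2)}{1+\mu_1\mu_2}\\&\ge\mathbb E_\otimes\big[(1-\mu_1^2)(1-\mu_2^2)(1-\mu_1\mu_2)\big]=(1-I_1)(1-I_2).\end{aligned}\tag{7}$$
Here the fraction is read as zero when its denominator vanishes.

We now prove $I(z,A)\le2\rho(z,A)$ by induction on the subtree spanning $A$ and $z$. Both quantities equal 1 at a taxon of $A$, and both are multiplied by $\theta^2$ along an edge. At a branch point we combine the directions one at a time, with $\rho_i=\rho(z,A_i)$. If some $\rho_i\ge\frac12$, then $2\rho(z,A_1\cup A_2)\ge1$ and there is nothing to prove. Otherwise (7) and Lemma 2.1(2) give
$$I(z,A_1\cup A_2)\le1-(1-2\rho_1)(1-2\rho_2)=2(\rho_1+\rho_2-2\rho_1\rho_2)\le2\rho(z,A_1\cup A_2).$$

Finally, take $z$ on the given edge. Then $\mathcal L=1+\mu_X\mu_Y$, and so
$$\mathbb E_Q(\mathcal L-1)^2=I(z,X)\,I(z,Y)\le4\rho(z,X)\,\rho(z,Y)=4s.\qquad\square$$
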